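\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\im}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{{\LARGE \textbf{The Number of Groundings Needed to Reconstruct a Directed Network from Sampled Consensus Dynamics}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many grounding experiments are needed to identify a directed consensus network with $n\geq 3$ nodes and nonnegative weights when its noise-driven outputs are sampled periodically. Shahrampour and Preciado recover such a network from continuous-time spectra by grounding each node in turn. We show that, with sampled outputs, a fixed design can save at most two of their $n$ groundings in the worst case. At every sampling period there is a noise meeting their assumptions for which any $n-3$ groundings, even of arbitrary sets of nodes, confuse some strongly connected network with its reversal. Conversely, if the noise autocorrelation is nonnegative with bounded support, their $n$ groundings identify strongly connected networks however slowly they are sampled. The lower bound persists for such noise when the weights are not bounded a priori. For white noise, the worst-case number of single-node groundings, in addition to the ungrounded experiment, is exactly $n-2$. At slow enough sampling, adaptive groundings of arbitrary sets under white noise must still number at least $n/5-1$. All results concern exact spectra.
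\end{abstract}

\section{Introduction}

Gene circuits, power systems and groups of interacting agents evolve in continuous time, while their states are usually recorded at discrete instants. Motion faster than the recording is then folded onto lower frequencies, and different networks can leave records with the same statistics. In this paper, we ask how many interventions on a consensus network are needed to remove this ambiguity. The states are read instantaneously, as in polling or in an assay, with no analog filter ahead of the sampler.

In \cite{nabi}, Nabi-Abdolyousefi and Mesbahi identified undirected consensus networks by \emph{grounding} nodes, that is, by holding their states at zero. Shahrampour and Preciado showed in \cite{sp13}, and for general node dynamics in \cite{sp15}, that one ungrounded and $n$ grounded experiments determine a directed network driven by noise of unknown spectrum. Their method uses continuous-time cross-power spectra. With such data the groundings can in fact be omitted (Remark \ref{rem:cont}), by the uniqueness of minimum-phase spectral factors that Hayden, Yuan and Gon\c{c}alves exploited in \cite{hayden}.

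Sampled data behave differently. Speakman gave in \cite{speakman} two three-state Markov generators with the same exponential. Phillips \cite{phillips} studied this aliasing problem for linear stochastic systems, and Hansen and Sargent \cite{hansen} showed that the noise covariance restricts the possible aliases. For networks, Yue et al.\ \cite{yue} gave a Nyquist-type condition on the sampling rate and considered sparsity priors when it fails.

Interventions have been counted in other models. In static causal models, randomizing many variables at once brings the number of experiments down to $O(\log n)$ \cite{hyttinen}. Zweig et al.\ \cite{zweig} gave nearly matching bounds on the number of constant input shifts that identify a low-rank interaction matrix from stationary distributions. More recently, Salehkaleybar \cite{saleh} showed, under nondegeneracy and connectivity conditions, that one intervention per strongly connected component identifies a generic linear diffusion up to scale. We know of no earlier bound on the number of groundings needed to remove aliasing.

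We prove that, once the outputs are sampled, the design of \cite{sp13} is within two groundings of optimal. Under the noise assumptions of \cite{sp13}, every fixed design needs $n-2$ groundings in the worst case, at any sampling rate and even if it grounds arbitrary sets (Theorem \ref{thm:lower}). This does not follow from counting parameters, since one experiment already returns a whole sequence of covariance matrices. In the other direction, for noise whose autocorrelation is nonnegative with bounded support, the $n$ single-node groundings identify strongly connected networks with no Nyquist or genericity condition (Theorem \ref{thm:upper}). For white noise we find that exactly $n-2$ single-node groundings are needed to identify all networks (Theorem \ref{thm:white}). Finally, for white noise and slow sampling, a linear lower bound holds even for adaptive groundings of arbitrary sets (Theorem \ref{thm:adaptive}).

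Section II fixes the model. Section III.A contains the lower bound for fixed designs, and Section III.B the nearly matching upper bound. Sections III.C and III.D treat white noise. Section IV concludes with what remains open.

\section{Preliminaries \& Problem Description}

A \emph{network} on $V=\{1,\dots,n\}$, $n\geq3$, is given by weights $a_{ik}\geq 0$ on the edges from $k$ to $i$, with $a_{ii}=0$. Its Laplacian is $L=\operatorname{diag}(A\one)-A$, where $A=[a_{ik}]$. The complete network with unit weights has Laplacian $L^0=nI-\one\one^T$. For $U\subseteq V$, we write $L_U$ for a principal submatrix and $x_U$ for a subvector. The signs $\geq$ and $>$ are entrywise, and $\im=\sqrt{-1}$.

We call a matrix \emph{stable} if its eigenvalues have positive real parts. A \emph{Z-matrix} is a real matrix $B$ with nonpositive off-diagonal entries. Perron--Frobenius theory \cite{berman} gives the following facts.

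\begin{description}
\item[F1.] For $t>0$ we have $e^{-tB}\geq0$. Its $(i,k)$ entry is positive exactly when $k=i$ or a chain of nonzero entries of $B$ leads from $i$ to $k$.
\item[F2.] $B$ has a real eigenvalue $\lambda(B)$ with a nonnegative eigenvector, and all other eigenvalues have larger real parts.
\item[F3.] If $B$ is irreducible, its left and right eigenvectors for $\lambda(B)$ are positive. They are the Perron vectors of $e^{-tB}$, whose Perron root is $e^{-t\lambda(B)}$. Every proper principal submatrix satisfies $\lambda(B_U)>\lambda(B)$.
\end{description}

\begin{definition}[Experiment and Design]
An experiment is a nonempty set $U\subseteq V$ of free nodes. The other nodes are held at zero, so that
\begin{equation}
\dot x_U(t)=-L_Ux_U(t)+w_U(t). \label{dyn}
\end{equation}
It is a \emph{grounding} if $U\neq V$, and a \emph{single-node grounding} if $|U|=n-1$. A \emph{design} is a family of groundings together with the ungrounded experiment $U=V$.
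\end{definition}

By Gershgorin's theorem, the nonzero eigenvalues of $L_U$ have positive real parts. By (F3), $L_U$ is stable for every grounding of a strongly connected network.

We use the following conditions on the input. The first two are those of \cite{sp13} and hold throughout.

\begin{description}
\item[A1.] The $w_i$ are uncorrelated, zero-mean and wide-sense stationary, with a common autocorrelation $R_w$ and power spectral density $S_w$.
\item[A2.] $S_w$ is positive on an interval around zero.
\item[A3.] $R_w$ is nonnegative and has bounded support.
\end{description}

We regard $R_w$ as a finite signed measure, so that \emph{white} noise, $R_w=\sigma^2\delta_0$ with $\sigma>0$, is included. Condition (A3) also covers moving averages of white noise with a nonnegative kernel of finite length. Neither the kernel nor its length has to be known.

\begin{definition}[Sampled Spectrum]
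For $\omega\neq0$, the output spectral matrix of \eqref{dyn} is
\[
\mathbf S_U(\omega)=S_w(\omega)(\im\omega I+L_U)^{-1}(\im\omega I+L_U)^{-*}.
\]
The sampled spectrum with period $h>0$ is
\[
\mathbf S^h_U(\omega)=\sum_{k\in\mathbb Z}\mathbf S_U(\omega+2\pi k/h),\qquad \omega h\notin2\pi\mathbb Z .
\]
\end{definition}

If $L_U$ is stable, the Fourier coefficients of $\mathbf S_U^h$ are $hR_U(kh)$, where $R_U(\tau)=\mathbb E\,x_U(t+\tau)x_U(t)^T$. Thus $\mathbf S_U^h$ carries all second-order statistics of the samples. If $L_U$ is singular, it describes their increments in the same way.

For stable $L_U$, the function $R_U$ is the convolution of $R_w$ with the output autocorrelation under unit white noise. Hence, if $R_w$ is supported in $[-\tau_0,\tau_0]$,
\begin{equation}
R_U(\tau)=\int e^{-(\tau-s)L_U}R_w(ds)\,\Sigma_U,\qquad \tau\geq\tau_0, \label{tail}
\end{equation}
where $\Sigma_U=\int_0^\infty e^{-tL_U}e^{-tL_U^T}dt$.

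The \emph{data} of a design are the sampled spectra of its experiments. A design \emph{identifies} a class of networks and inputs if any two members of the class with the same data have the same Laplacian. Our problem is to find the least number of groundings in such a design.

If $x(t)$ solves \eqref{dyn}, then $x(\gamma t)$ solves it with Laplacian $\gamma L$ and input $\gamma w(\gamma t)$. This \emph{time scaling} preserves (A1)--(A3) and whiteness. A counterexample at one sampling period therefore gives one at every period, with rescaled weights.

\section{Main Results}

We start with two lemmas that are used in several subsections. The first is the classical uniqueness of spectral factorization. We include a proof because $L_U$ may be singular.

\begin{lemma}\label{lem:factor}
For white noise, $\mathbf S_U^h$ determines
\[
F_U=e^{-hL_U}\ \text{ and }\ W_U=\sigma^2\int_0^he^{-tL_U}e^{-tL_U^T}dt\succ0 .
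\]
\end{lemma}

\begin{proof}
We drop the subscript. In the stable case the samples form an autoregression with transition matrix $F$ and innovation covariance $W$, so
\[
\mathbf S^h(\omega)=h(zI-F)^{-1}W(zI-F)^{-*},\qquad z=e^{\im\omega h}.
\]
Replacing $L_U$ by $L_U+\epsilon I$ and letting $\epsilon\downarrow0$ gives this formula in the singular case too.

Suppose that $(F',W')$ comes from another network with the same sampled spectrum. The rational matrix
\[
\Gamma(z)=W'^{-1/2}(zI-F')(zI-F)^{-1}W^{1/2}
\]
is unitary for $|z|=1$, $z\neq1$, so it has no pole on the unit circle. It has none outside the circle, since $F$ has spectral radius at most one. Write $\Gamma=\sum_{k\geq0}\Gamma_kz^{-k}$. Parseval's identity gives $\sum_k\Gamma_k\Gamma_k^*=I$. As $\Gamma_0=W'^{-1/2}W^{1/2}$, we get $W\preceq W'$, and by symmetry $W=W'$. Then $\Gamma_0=I$, which forces $\Gamma_1=W^{-1/2}(F-F')W^{1/2}=0$.
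\end{proof}

\begin{remark}\label{rem:cont}
It is shown in \cite{sp13} that the continuous-time matrix $\mathbf S_V(\omega)$, at one nonzero excited frequency, determines $L^TL$ and $L-L^T$. These give the unit white-noise spectrum at all frequencies. By Lemma \ref{lem:factor}, they give $e^{-hL}$ for every $h$, and hence $L$. The lower bounds below are therefore entirely due to sampling.
\end{remark}

The second lemma adds a circulation to the complete network. Skew-symmetric perturbations are a standard way to preserve a stationary covariance, and the lower bound in \cite{zweig} rests on a perturbation of this kind. Here we must preserve the covariances at all sampled lags, for many principal submatrices at once.

\begin{lemma}\label{lem:rot}
Let $a,b\in\mathbb R^n$ satisfy $\one^Ta_U=\one^Tb_U=0$ for every experiment $U$ of a design. Put $K=ab^T-ba^T$ and
\[
\theta_U=\big(\|a_U\|^2\|b_U\|^2-(a_U^Tb_U)^2\big)^{1/2}.
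\]
If $|t|\max_{i,k}|K_{ik}|\leq1$, then $L^0+tK$ is the Laplacian of a strongly connected network with weights $1-tK_{ik}$. Its data depend on $t$ only through the numbers $r_{\pm t\theta_U}(kh)$, $k\in\mathbb Z$, where
\begin{equation}
r_\theta(\tau)=\frac1{2n}\int e^{-n|\tau-s|-\im\theta(\tau-s)}R_w(ds). \label{rtheta}
\end{equation}
\end{lemma}

\begin{proof}
Since $V$ is an experiment, $K\one=K^T\one=0$. So $L^0+tK$ is a Laplacian, and the weight entering any set of nodes equals the weight leaving it. Opposite edges have total weight $2$, so the network is strongly connected.

If $\theta_U=0$, then $K_U=0$. Otherwise $K_U$ has eigenvalues $\pm\im\theta_U$ on the plane spanned by $a_U$ and $b_U$, and it vanishes on the orthogonal complement. This plane is orthogonal to $\one$, so the symmetric matrix $L^0_U$ acts on it as $nI$. In a unitary basis independent of $t$, the matrix $L^0_U+tK_U$ is therefore the direct sum of the scalars $n\pm\im t\theta_U$ and a block independent of $t$. In that basis, the only entries of $\mathbf S_U$ that depend on $t$ are
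\[
\frac{S_w(\omega)}{n^2+(\omega\pm t\theta_U)^2}.
\]
Their inverse Fourier transforms are $r_{\pm t\theta_U}$.
\end{proof}

\subsection{A Lower Bound for Fixed Designs}

In this subsection the groundings are chosen in advance, and each may hold any number of nodes at zero.

\begin{problem}
Find how many groundings a design must contain in order to recover the edges of a strongly connected network and their directions.
\end{problem}

\begin{theorem}\label{thm:lower}
For every $n\geq3$ and $h>0$ there is an input satisfying (A1)--(A2) with the following property. For every design with at most $n-3$ groundings, some strongly connected network has the same data as the network obtained by reversing all its edges. Its weights lie in $[0,2]$, and $a_{ik}=2$, $a_{ki}=0$ for some pair of nodes.

Moreover, there is a number $h_0(n)$ such that, for $h\geq h_0(n)$, the input can be chosen to satisfy (A3) as well.
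\end{theorem}

\begin{proof}
Such a design has at most $n-2$ experiments, so there are linearly independent $a,b$ as in Lemma \ref{lem:rot}. Scale them so that $\max_{i,k}|K_{ik}|=1$. The networks $L^0+K$ and $L^0-K$ are reversals of each other and have the stated weights. Make one such choice for each of the finitely many designs. Let $\Theta$ be the finite set of all nonzero $\theta_U$ that occur. It is nonempty, because $\theta_V>0$. By Lemma \ref{lem:rot}, it is enough to find an input with
\begin{equation}
r_\theta(kh)=r_{-\theta}(kh),\qquad \theta\in\Theta,\ k\in\mathbb Z. \label{goal}
\end{equation}

Let $w_i=g*\xi_i$, where the $\xi_i$ are independent unit white noises and $g$ is a bounded real kernel supported in $[0,h]$. Put $G(z)=\int e^{zs}g(s)\,ds$. Then $R_w$ is supported in $[-h,h]$, and
\[
\int e^{zs}R_w(ds)=G(z)G(-z),\qquad S_w(\omega)=|G(\im\omega)|^2 .
\]
In particular, (A2) holds if $G(0)\neq0$. Since $R_w$ is real and even, $r_{-\theta}(\tau)=r_\theta(-\tau)=\overline{r_\theta(\tau)}$. This proves \eqref{goal} for $k=0$. For $\tau\geq h$, \eqref{rtheta} becomes
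\[
r_\theta(\tau)=\frac{e^{-(n+\im\theta)\tau}}{2n}\,G(n+\im\theta)\,G(-n-\im\theta).
\]
So both sides of \eqref{goal} vanish for $k\neq0$, provided that $G(n+\im\theta)=0$ for all $\theta\in\Theta$.

For arbitrary $h$, take a smooth nonzero $\chi\geq0$ supported in $(0,h)$, and set
\[
g=p(-d/ds)\chi,\qquad p(z)=\prod_{\theta\in\Theta}\big((z-n)^2+\theta^2\big).
\]
Integration by parts gives $G(z)=p(z)\int e^{zs}\chi(s)\,ds$. This has the required zeros, and $G(0)>0$.

For $h\geq h_0(n)=\sum_{\theta\in\Theta}2\pi/\theta$, let $g$ instead be the convolution of the functions $g_\theta$, $\theta\in\Theta$, where $g_\theta(s)=e^{-ns}$ on $[0,2\pi/\theta]$ and $g_\theta=0$ elsewhere. Then $g\geq0$ is supported in $[0,h]$, so (A2) and (A3) hold. The value $G(n+\im\theta)$ has the factor $\int_0^{2\pi/\theta}e^{\im\theta s}ds=0$.
\end{proof}

The input depends only on $n$ and $h$. The bound therefore holds even if the noise spectrum is disclosed before the design is chosen.

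\subsection{Laplacian Identification at Any Sampling Period}

We now show that the single-node groundings of \cite{sp13} overcome aliasing.

\begin{problem}
Given (A1)--(A3) and an arbitrary $h>0$, recover a strongly connected network from the sampled spectra of its $n$ single-node groundings.
\end{problem}

The slowest mode of a grounded network does not oscillate, so sampling cannot alias it. The next two lemmas extract these modes and show that there are enough of them.

\begin{lemma}\label{lem:slow}
Let $B$ be a stable Z-matrix, and let $\dot c=-Bc$ on $[\tau_0,\infty)$ with $c(\tau_0)>0$. For each index $l$ there are $\lambda_l>0$ and a real polynomial $p_l$ with positive leading coefficient such that $e^{\lambda_l\tau}c_l(\tau)-p_l(\tau)$ and its derivative tend to zero as $\tau\to\infty$. If $B_{lk}\neq0$, then $\lambda_k\geq\lambda_l$. The values of $c_l$ at the large multiples of $h$ determine $\lambda_l$ and $p_l$.
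\end{lemma}

\begin{proof}
Let $Q$ consist of $l$ and all indices to which a chain of nonzero entries leads from $l$. Then $\dot c_Q=-B_Qc_Q$. Put $\lambda_l=\lambda(B_Q)$, which is an eigenvalue of $B$ and hence positive. By (F2), $e^{\lambda_l\tau}c_Q(\tau)$ is a polynomial vector plus terms that decay exponentially, as do their derivatives.

Let $y\geq0$ be an eigenvector of $B_Q$ for $\lambda_l$, scaled so that $y\leq c_Q(\tau_0)$. Row $l$ of $e^{-B_Q}$ is positive by (F1), so $y_l>0$. Also by (F1), $c_l(\tau)\geq e^{-\lambda_l(\tau-\tau_0)}y_l$. Hence $p_l$ is nonzero with positive leading coefficient.

For $k\in Q$, the function $e^{\lambda_l\tau}c_k(\tau)$ grows at most polynomially, so $\lambda_k\geq\lambda_l$. Finally, $\lambda_l$ is the exponential decay rate of the samples of $c_l$, and a polynomial that tends to zero along the multiples of $h$ is zero.
\end{proof}

\begin{lemma}\label{lem:span}
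Let $B$ be a real square matrix with $B\rho=0$ and $\pi^TB=0$, where $\rho,\pi>0$. Let $J$ be a set of indices and $i\notin J$. Suppose that, for each $j\in J$, the vector $\phi^j$ satisfies
\begin{equation}
[B\phi^j]_l\geq0\ \text{ for } l\neq j,\qquad [B\phi^j]_i>0. \label{super}
\end{equation}
Then $\rho$ and the $\phi^j$, $j\in J$, are linearly independent.
\end{lemma}

\begin{proof}
Put $N_{lj}=\pi_l[B\phi^j]_l$. Since $\pi^TB\phi^j=0$,
\[
-N_{jj}=\sum_{l\neq j}N_{lj}>\sum_{l\in J\setminus\{j\}}|N_{lj}|.
\]
The matrix $[N_{lj}]_{l,j\in J}$ is strictly diagonally dominant by columns, hence invertible. So the vectors $B\phi^j$ are independent, and the claim follows from $B\rho=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $h>0$. Consider two strongly connected networks $L$ and $L'$, driven by possibly different inputs satisfying (A1)--(A3). If their sampled spectra agree in all $n$ single-node groundings, then $L=L'$.
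\end{theorem}

\begin{proof}
Fix a node $i$, and let $\mu^T$ be row $i$ of $L'-L$. Then $\mu^T\one=0$. For each $j\neq i$ we construct a vector $\phi^j$ that satisfies $\mu^T\phi^j=0$ and \eqref{super} with $B=L$. By (F3) and Lemma \ref{lem:span}, these vectors and $\one$ form a basis, so $\mu=0$.

Let $U=V\setminus\{j\}$ and $c(\tau)=R_U(\tau)\one$. By \eqref{tail}, $\dot c=-L_Uc$ for $\tau\geq\tau_0$. Since $R_w$ is nonnegative and nonzero, (F1) gives $c(\tau_0)>0$. The same holds for the second network. The samples of $c$ are part of the data, so Lemma \ref{lem:slow} yields the same pairs $(\lambda_l,p_l)$ for both networks.

Put $\lambda=\lambda_i$ and $Y=\{l\in U:\lambda_l<\lambda\}$. By Lemma \ref{lem:slow}, the rows of $L$ and of $L'$ indexed by $U\setminus Y$ vanish in the columns $Y$. Define $q(\tau)\in\mathbb R^n$ by $q_l=p_l$ if $l\in U$ and $\lambda_l=\lambda$, and $q_l=0$ otherwise. Multiply row $l$ of the differential equation for $c$ by $e^{\lambda\tau}$ and compare polynomial parts. Doing so in both networks gives
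\begin{equation}
[Lq]_l=[L'q]_l=\lambda q_l-\dot q_l,\qquad l\in U\setminus Y. \label{modes}
\end{equation}
Fix $\tau$ so large that the right side is positive whenever $\lambda_l=\lambda$, and in particular for $l=i$. It is zero when $\lambda_l>\lambda$.

Let $\phi^j$ agree with $q(\tau)$ outside $Y$. Choose its entries on $Y$ so that $[L\phi^j]_l=0$ for $l\in Y$, which is possible because $L_Y$ is invertible when $Y\neq\emptyset$. These entries do not affect \eqref{modes}. Hence $\phi^j$ satisfies \eqref{super}, and \eqref{modes} with $l=i$ gives $\mu^T\phi^j=0$.
\end{proof}

Combining Theorems \ref{thm:lower} and \ref{thm:upper} with time scaling gives the following.

\begin{corollary}
For every $h>0$, the least number of groundings in a design that identifies all strongly connected networks under (A1)--(A3) lies between $n-2$ and $n$.
\end{corollary}

\begin{remark}
Suppose that the network stays strongly connected after deleting any one node. For $U=V\setminus\{j\}$, the sequence $R_U(kh)\one$ then has a decay rate $\lambda^j$ and a limiting direction $\phi^j$, which we extend by $\phi^j_j=0$. Row $i$ of $L$ is the unique solution $\ell^T$ of the linear system
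\[
\ell^T\one=0,\qquad \ell^T\phi^j=\lambda^j\phi^j_i\quad(j\neq i).
\]
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} fails if $R_w$ may change sign. Take $g=p(-d/ds)\chi$ as in the proof of Theorem \ref{thm:lower}, with $p(z)=\prod_{U\neq V}\det(zI-L_U)$, so that $p(0)\neq0$. By \eqref{tail} and the Cayley--Hamilton theorem, $R_U(\tau)=0$ for $|\tau|\geq h$ in every grounding. Time scaling by any $\gamma>1$ then replaces $L$ by $\gamma L$ and leaves all these sampled spectra unchanged.
\end{remark}

\subsection{The Exact Count for White Inputs}

For white noise, the covariance $W_U$ saves two groundings, and connectivity is no longer needed.

\begin{problem}
Find the least number of single-node groundings in a design that identifies all networks driven by white noise of unknown intensity.
\end{problem}

We call a real matrix \emph{elliptic} if it is diagonalizable over $\mathbb C$ and its eigenvalues lie on the imaginary axis. Such a matrix has even rank. If it is block triangular, its diagonal blocks are elliptic, since its minimal polynomial annihilates them.

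\begin{lemma}\label{lem:null}
Let $B$ and $B'$ be stable Z-matrices such that $e^{-hB}=e^{-hB'}$ and $D=B'-B$ is elliptic. Then some real vector $\phi$ satisfies $D\phi=0$ and $B\phi>0$.
\end{lemma}

\begin{proof}
By (F1), one ordering of the indices makes $B$ and $B'$ block upper triangular, with irreducible diagonal blocks on the same index sets. Let $E_q$ be the coordinate subspace of the first $q$ blocks, with $E_0=\{0\}$. It is invariant under both matrices. By (F3), their $q$-th diagonal blocks share a positive eigenvector and its eigenvalue $\kappa_q>0$. Padding this vector with zeros gives $x^q$ with
\[
Dx^q\in E_{q-1},\qquad Bx^q\in\kappa_qx^q+E_{q-1}.
\]
In particular $D$ is singular. As it is diagonalizable, there is a real polynomial $f$ with $f(0)=1$ and $Df(D)=0$. The vector $y^q=f(D)x^q$ lies in $x^q+E_{q-1}$, and $Dy^q=0$. Put $\phi=\sum_q\epsilon^qy^q$. On block $q$, the vector $B\phi$ equals $\epsilon^q\kappa_qx^q+O(\epsilon^{q+1})$, which is positive for small $\epsilon>0$.
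\end{proof}

\begin{theorem}\label{thm:white}
For every $h>0$, any design with $n-2$ distinct single-node groundings identifies all networks driven by white noise of unknown intensity. No design with at most $n-3$ groundings, all of single nodes, does so. If $h\geq2\pi/\sqrt3$, every design of the latter kind fails on the network $L^0$.
\end{theorem}

\begin{proof}
Suppose that $(L,\sigma)$ and $(L',\sigma')$ have the same data in a design of the first kind, and put $\Delta=L'-L$. By Lemma \ref{lem:factor}, they share $F_U$ and $W_U$ in every experiment. Integrating the derivative of $e^{-tL_U}e^{-tL_U^T}$ gives
\begin{equation}
L_UW_U+W_UL_U^T=\sigma^2(I-F_UF_U^T). \label{lyap}
\end{equation}
From $\det F_V$ we get $\tr L=\tr L'$. If this trace is zero, both networks are empty. Otherwise, the identity
\[
2\tr L=\sigma^2\tr\big(W_V^{-1}(I-F_VF_V^T)\big)
\]
shows that $\sigma=\sigma'$. Subtracting the two versions of \eqref{lyap}, we find that $W_U^{-1/2}\Delta_UW_U^{1/2}$ is skew-symmetric. So $\Delta_U$ is elliptic in every experiment.

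By (F1), $L$ and $L'$ have the same strongly connected components and are block triangular in the same order. It is enough to prove $\Delta_C=0$ for each component $C$. Indeed, $\Delta$ is then both nilpotent and diagonalizable, hence zero.

We have $e^{-hL_C}=e^{-hL'_C}$. By (F3), $L_C$ and $L_C'$ share the eigenvalue $\beta=\lambda(L_C)$ and its positive right and left eigenvectors $\rho$ and $\pi$. Thus $\Delta_C\rho=0$ and $\pi^T\Delta_C=0$. This settles the case $|C|=1$. Otherwise, choose a set $J\subset C$ of $|C|-2$ nodes grounded by the design, and a node $i\in C\setminus J$. Put $B=L_C-\beta I$ and $B'=L'_C-\beta I$.

For $j\in J$, the matrices $B_{C\setminus\{j\}}$ and $B'_{C\setminus\{j\}}$ are stable by (F3). Up to the shift $\beta I$, they are diagonal blocks of the block triangular matrices $L_{V\setminus\{j\}}$ and $L'_{V\setminus\{j\}}$. So they satisfy the hypotheses of Lemma \ref{lem:null}. Extend the resulting vector by a zero at $j$, and call it $\phi^j$. It satisfies \eqref{super}, and $\Delta_C\phi^j$ vanishes outside coordinate $j$. Since $\pi^T\Delta_C=0$ and $\pi_j>0$, it vanishes there too. By Lemma \ref{lem:span}, the kernel of $\Delta_C$ has dimension at least $|C|-1$. The rank of $\Delta_C$ is even, so $\Delta_C=0$.

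For the lower bound we embed a three-state rotation, the mechanism behind the example in \cite{speakman}. Three nodes, say $1,2,3$, are never grounded. Apply Lemma \ref{lem:rot} with $a=\mathbf e_1-\mathbf e_2$ and $b=\mathbf e_2-\mathbf e_3$, so that every $\theta_U$ equals $\sqrt3$. For white noise,
\begin{equation}
r_\theta(kh)=e^{-\im\theta kh}\,r_0(kh). \label{alias}
\end{equation}
If $h\geq2\pi/\sqrt3$, then $L^0+2\pi K/(\sqrt3h)$ is a Laplacian with the same data as $L^0$. Time scaling covers the other periods.
\end{proof}

\begin{remark}
Some slowness is necessary for a lower bound under white noise. If all weighted in-degrees are known to be below $\pi/h$, Gershgorin's theorem gives $|\operatorname{Im}\lambda|<\pi/h$ for every eigenvalue $\lambda$ of $L$. Then $-hL$ is the principal logarithm of $F_V$, as in \cite{yue}, and no grounding is needed.
\end{remark}

\subsection{Adaptive Groundings of Arbitrary Sets}

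Theorem \ref{thm:lower} uses a specially colored input and a fixed design. The example in Theorem \ref{thm:white} disappears once an experiment separates its three nodes. This leaves the following question.

\begin{problem}
Under white noise, decide whether $o(n)$ groundings can suffice when each grounds an arbitrary set, chosen after seeing the earlier data.
\end{problem}

By \eqref{alias}, a negative answer follows if we can make all the rates $\theta_U$ commensurable. The next lemma achieves this. Its proof uses these standard facts about complex varieties \cite{mumford}.

\begin{description}
\item[G1.] A nonempty subset of $\mathbb C^N$ defined by $q$ polynomial equations has dimension at least $N-q$.
\item[G2.] The image of a constructible set under a regular map is constructible and has no larger dimension. The dimension of the source is at most that of the image plus the largest fiber dimension. The local fiber dimension is upper semicontinuous on a source variety.
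\item[G3.] The smooth points of an irreducible variety form a dense, connected complex manifold.
\end{description}

\begin{lemma}\label{lem:rational}
Let $v_1,\dots,v_n\in\mathbb Q^r$ be nonzero, with $n>5r$. Then some nonzero $z\in\mathbb C^n$ satisfies
\[
\sum_iz_iv_i=0,\quad \sum_iz_i^2v_i=0,\quad \sum_i|z_i|^2v_i\in\mathbb Q^r .
\]
\end{lemma}

\begin{proof}
For $P\subseteq V$, let $s(P)$ be the rank of $\{v_i:i\in P\}$. On $\mathbb C^P$ define
\[
f_P(z)=\Big(\sum_{i\in P}z_iv_i,\ \sum_{i\in P}z_i^2v_i\Big),
\]
and put $d(P)=\dim f_P^{-1}(0)$. Multiplication by a nonzero scalar maps fibers of $f_P$ onto fibers, and it can bring any point arbitrarily close to the origin. By (G2), every fiber of $f_P$ has dimension at most $d(P)$.

By (G1), $d(V)\geq n-2r>3s(V)$. Let $C$ be an inclusion-minimal set with $d(C)>3s(C)$. It is nonempty, since $d(\emptyset)=0$. Write $s=s(C)\geq1$. Using a rational basis of their span, we regard the $v_i$, $i\in C$, as spanning $\mathbb Q^s$. Let $X$ be an irreducible component of $f_C^{-1}(0)$ of dimension $d(C)$, and let $\bar X$ be its complex conjugate.

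We claim that, for some $z\in X$, the vectors
\begin{equation}
(v_i,\ z_iv_i,\ \bar z_iv_i),\qquad i\in C, \label{triples}
\end{equation}
span $\mathbb C^{3s}$. Suppose not. Each $3s\times3s$ minor of \eqref{triples} is then a polynomial $M(z,\bar z)$ that vanishes on $X$. In a chart at a smooth point, all its Taylor coefficients in the coordinates and their conjugates are zero. By (G3), $M(z,u)=0$ on all of $X\times\bar X$. Hence, for every $(z,u)\in X\times\bar X$, there are linear forms $\eta,\zeta,\xi$ on $\mathbb C^s$, not all zero, with
\begin{equation}
\eta(v_i)+\zeta(v_i)z_i+\xi(v_i)u_i=0,\qquad i\in C. \label{relation}
\end{equation}

Put $Q=\{i\in C:\xi(v_i)=0\}$ and $P=\{i\in Q:\zeta(v_i)=0\}$. All three forms vanish at $v_i$ for $i\in P$, so $P\neq C$. The points $(z,u)$ that admit a relation \eqref{relation} with given $P$ and $Q$ form a constructible set. Finitely many such sets cover the irreducible variety $X\times\bar X$. One of them therefore contains a nonempty Zariski-open subset $O$, and we fix its $P$ and $Q$. We now bound two projections of $\bar X$.

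First, on $O$ we have $z_i=-\eta(v_i)/\zeta(v_i)$ for $i\in Q\setminus P$. These values depend only on two linear forms on the span of $\{v_i:i\in Q\}$, both vanishing on $\{v_i:i\in P\}$. The first coordinates of the points of $O$ are dense in $X$. So the projection of $X$ to the coordinates $Q\setminus P$ has dimension at most
\begin{equation}
2s(Q)-2s(P). \label{dim1}
\end{equation}
By conjugation, the same bound holds for $\bar X$.

Second, fix $z$ such that $\{u:(z,u)\in O\}$ is nonempty, and hence dense in $\bar X$. For these $u$ and for $i\in C\setminus Q$,
\[
u_i=-\big(\eta(v_i)+\zeta(v_i)z_i\big)/\xi(v_i).
\]
Here $\xi$ has $s-s(Q)$ free parameters, and $\zeta$ has at most $s-s(P)$. Given $\zeta$, \eqref{relation} fixes $\eta(v_i)$ for $i\in Q$, which leaves $s-s(Q)$ parameters for $\eta$. So the projection of $\bar X$ to the coordinates $C\setminus Q$ has dimension at most
\begin{equation}
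3s-2s(Q)-s(P). \label{dim2}
\end{equation}

Adding \eqref{dim1} and \eqref{dim2}, the projection of $\bar X$ to the coordinates $C\setminus P$ has dimension at most $3s-3s(P)$. The $v_i$ are real, so $f_C$ vanishes on $\bar X$. Each fiber of this projection thus lies in a fiber of $f_P$. Minimality of $C$ now gives
\[
d(C)\leq3s-3s(P)+d(P)\leq3s,
\]
a contradiction. This proves the claim.

Finally, consider the real map
\[
\Psi(z)=\Big(f_C(z),\ \sum_{i\in C}|z_i|^2v_i\Big)\in\mathbb C^{2s}\times\mathbb R^s .
\]
Its differential at $z$ sends $y\in\mathbb C^C$ to
\[
\Big(\sum y_iv_i,\ 2\sum y_iz_iv_i,\ 2\operatorname{Re}\sum y_i\bar z_iv_i\Big).
\]
This is onto at the point $z\in X$ given by the claim. The image of $\Psi$ therefore contains a neighborhood of $\Psi(z)\in\{0\}\times\mathbb R^s$, and so contains a nonzero point of $\{0\}\times\mathbb Q^s$. Extend a preimage of that point by zeros outside $C$.
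\end{proof}

\begin{theorem}\label{thm:adaptive}
For every $n$ there is a number $h_1(n)$ such that the following holds for white noise and all $h\geq h_1(n)$. For every design with $m<n/5-1$ groundings, some strongly connected network has the same data as $L^0$, although one of its weights is below $1/2$. Consequently, an adaptive procedure that always identifies the network uses at least $n/5-1$ groundings on $L^0$.
\end{theorem}

\begin{proof}
Let $v_i\in\{0,1\}^{m+1}$ record the experiments in which node $i$ is free. It is nonzero, since $V$ is an experiment. Take $z=a+\im b$ from Lemma \ref{lem:rational}. In every experiment, $a_U$ and $b_U$ are orthogonal to $\one$ and to each other, and they have equal norms. Thus Lemma \ref{lem:rot} applies with
\[
\theta_U=\tfrac12\sum_{i\in U}|z_i|^2\in\mathbb Q,\qquad \theta_V>0 .
\]
Rescale $z$ so that every $\theta_U$ lies in $2\pi\mathbb Z$, and put $\kappa=\max_{i,k}|K_{ik}|>0$. Let $h_1(n)$ be the largest $\kappa$ over the finitely many designs.

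For $h\geq h_1(n)$, set $t=\lfloor h/\kappa\rfloor/h$. Then $1/2<t\kappa\leq1$, so $L^0+tK$ is the Laplacian of a strongly connected network with a weight below $1/2$. Since $t\theta_Uh\in2\pi\mathbb Z$, \eqref{alias} shows that it has the same data as $L^0$.

If an adaptive procedure stops on $L^0$ after fewer than $n/5-1$ groundings, apply this construction to the groundings it chose. The second network gives the same answer at every step, so the procedure errs on one of the two.
\end{proof}

\section{CONCLUSIONS}

In this paper, we bounded the number of groundings needed to reconstruct a directed consensus network from exact sampled spectra. For strongly connected networks with unrestricted nonnegative weights, and noise satisfying (A1)--(A3), the best fixed design has between $n-2$ and $n$ groundings at every sampling period. Under these conditions, the experiments of \cite{sp13} tolerate arbitrarily slow sampling, and at most two of them can be saved. For white noise, the number of single-node groundings is exactly $n-2$.

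We have not closed the gap of two under (A3), nor the gap between $n/5-1$ and $n-2$ for arbitrary sets under white noise. The thresholds $h_0(n)$ and $h_1(n)$ are not estimated. We also leave open how many samples the reconstruction requires when the spectra are measured empirically.

\end{document}
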